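# A sharp Gaussian bound for the smallest singular value of almost square random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N\times n$ random matrices whose entries are independent, centered, of variance one, and have uniformly integrable squares. Let $d=N-n+1\ge1$. We prove that, as $d/n\to0$, the distribution function of the smallest singular value is everywhere at most $(1+o(1))^d$ times its Gaussian counterpart, plus $e^{-cN}$. It follows that the best constant in the Rudelson–Vershynin inequality is asymptotically $e/2$ in this range. When also $d\to\infty$, we obtain a deviation inequality below $\sqrt N-\sqrt{n-1}$ whose explicit exponent is optimal for this class of matrices.

## 1 Introduction

Let $\Gamma$ be an $N\times n$ random matrix, $N\ge n$, with independent centered entries of variance one. We study the lower tail of $s_n(\Gamma)=\min_{|x|=1}|\Gamma x|$ when $N/n$ is close to $1$. Throughout, $d=N-n+1$.

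For identically distributed entries and $n/N\to y\in(0,1)$, one has $s_n/\sqrt N\to1-\sqrt y$ almost surely ([Si], [BY], [T]). Litvak, Pajor, Rudelson and Tomczak-Jaegermann [LPRT, Theorem 3.1] proved the deviation inequality $\mathbb P(s_n\le c_1\sqrt N)\le e^{-c_2N}$ for $N\ge(1+C/\ln n)n$. They assumed symmetric entries with bounded third moments and a tail bound for $\|\Gamma\|$, and their $c_1$ is exponentially small in $n/(N-n)$. For i.i.d. subgaussian entries and all $N\ge n$, Rudelson and Vershynin [RV] showed that

$$\mathbb P\big(s_n\le\tau(\sqrt N-\sqrt{n-1})\big)\le(C\tau)^d+e^{-cN}.\tag{1}$$

After the work in [L] and [LTV], Dabagia and Fernandez [DF] extended (1) to independent entries with bounded moments of some order greater than $2$.

The constant $C$ in (1) is unspecified, and the bound is void for $\tau\ge1/C$. Sharper results are known in some cases. Tao and Vu [TV] proved universality for fixed $d$, under a high moment assumption and with a polynomial additive error. For square i.i.d. subgaussian matrices, Sah, Sahasrabudhe and Sawhney [SSS] showed that the lower tail is Gaussian up to a factor $1+o(1)$ and an error $e^{-cn}$. For square sign matrices the Spielman–Teng conjecture was then proved in [HC] and [Go]. Deviation inequalities near the edge for rectangular subgaussian matrices appear in [FS] and [WL], but they do not give the Gaussian exponent when $d=o(n)$.

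We prove (Theorem 3.1) that if the squares of the entries are uniformly integrable, then for every $\eta>0$, all $d\le\delta n$ and all $t\ge0$,

$$\mathbb P(s_n(\Gamma)\le t)\le(1+\eta)^d\,\mathbb P(s_n(G)\le t)+e^{-cN}.$$

Here $G$ is the $N\times n$ Gaussian matrix. The constants $\delta,c>0$ depend on the modulus of uniform integrability, and only $\delta$ depends on $\eta$. No symmetry, identical distribution or norm bound is needed. To our knowledge the inequality is new for $d\ge2$ even for sign matrices.

The proof uses several earlier ideas. We compress $\Gamma$ to a random set of columns, as in [RV] and [TV]. We exclude arithmetic structure from kernels by a version of the least common denominator method of [RV], [LTV] and [F]. For bounded $d$ we expose a single column, in the spirit of [SSS]. For large $d$ we use the spherical integral method of Guionnet and Husson [GH]; restricted spherical integrals appear in [CDG], and a related surface integral in [HC]. The main task is to lose only $e^{o(d)}$, rather than $e^{o(N)}$, down to probabilities of order $e^{-cN}$.

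Section 2 defines our class of matrices and collects auxiliary facts. Section 3 contains the main theorem and its proof. Section 4 derives explicit forms of (1).

## 2 Preliminaries and basic facts

We write $|\cdot|$ for the Euclidean norm and for cardinality, and $B_2^q$, $S^{q-1}$ for the unit ball and sphere. For a matrix $A$, $A^*$ is its transpose, $A_j$ its $j$-th column, and $A_S$ the submatrix of columns indexed by $S$. The restriction of a vector $x$ to $S$ is $x_S$. A *frame* is a matrix with orthonormal rows. Auxiliary vectors and frames are always chosen measurably.

The letter $g$ denotes a standard Gaussian vector of the appropriate dimension, and $\chi_k$ the norm of such a vector in $\mathbb R^k$. Different $\chi$'s in one formula are independent. We write $G_{N,n}$ for the standard Gaussian matrix and $F_{N,n}(t)=\mathbb P(s_n(G_{N,n})\le t)$.

Fix a function $\omega$ with $\omega(T)\to0$ as $T\to\infty$. Let $\mathrm B(\omega)$ be the set of real random variables with

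$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=1,\qquad\mathbb E\xi^2\mathbf 1_{|\xi|>T}\le\omega(T)\quad\text{for all }T>0.$$

Enlarging $\omega$, we assume that it contains the standard Gaussian variable. Let $\mathrm M(N,n,\omega)$ be the set of $N\times n$ matrices with independent entries in $\mathrm B(\omega)$. A vector with such entries is called *admissible*. All constants may depend on $\omega$. Those denoted $c,C$ depend on nothing else unless we say so.

**Fact 2.1** *Let $\xi\in\mathrm B(\omega)$ and $h(s)=1-|\mathbb Ee^{is\xi}|^2$. Then $h(s)\le\min\{1,s^2\}$, and $\sqrt h$ is even and subadditive. For every $\varepsilon>0$ there is $\zeta_\varepsilon>0$ such that $h(s)\ge(1-\varepsilon)s^2$ for $|s|\le\zeta_\varepsilon$. In any interval of length $\zeta_{1/2}$, the set $\{h\le\gamma\}$ has measure at most $3\sqrt\gamma$.*

**Proof:** If $\xi'$ is an independent copy of $\xi$, then $h(s)=2\mathbb E\sin^2(s(\xi-\xi')/2)$. The first assertions follow from Minkowski's inequality and uniform integrability. Two points $s,s'$ of the last set satisfy $|s-s'|/\sqrt2\le\sqrt{h(s-s')}\le2\sqrt\gamma$. $\square$

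For an admissible $X$ put $f_X(\theta)=\sum_rh_r(\theta_r)$, where $h_r$ corresponds to the $r$-th coordinate. Then $\sqrt{f_X}$ is subadditive and $1$-Lipschitz, and

$$|\mathbb Ee^{i\langle\theta,X\rangle}|\le e^{-f_X(\theta)/2},\qquad f_X(\theta+\theta')\ge f_X(\theta)/2-|\theta'|^2.\tag{2}$$

We often combine (2) with the identity $e^{-|v|^2/2}=\mathbb Ee^{i\langle g,v\rangle}$.

**Fact 2.2** *The following hold uniformly over $N$, admissible $X\in\mathbb R^N$ and $m\times N$ frames $P$.*

*(i) $\big|\mathbb E(1+\varepsilon|PX|^2/m)e^{i\langle\theta,X\rangle}\big|\le\exp\big(3\varepsilon-(1-6\varepsilon)f_X(\theta)/2\big)$ for $\varepsilon>0$.*

*(ii) $\mathbb E|\langle BPX,PX\rangle-\operatorname{tr}B|\le o(m)\|B\|$ as $m\to\infty$, for $m\times m$ matrices $B$.*

*(iii) For fixed $m$, the variables $|PX|^2$ are uniformly integrable.*

**Proof:** Let $\Pi=P^*P$, $f=f_X(\theta)$ and $a_r=\mathbb EX_re^{i\theta_rX_r}$. Since $a_r$ is a covariance, $|a_r|^2\le h_r(\theta_r)$. A product of all but at most two of the numbers $|\mathbb Ee^{i\theta_rX_r}|$ is at most $e^{1-f/2}$. Hence

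$$\big|\mathbb E|PX|^2e^{i\langle\theta,X\rangle}\big|\le\Big(m+\sum_{r\ne l}|\Pi_{rl}a_ra_l|\Big)e^{1-f/2}\le(m+\sqrt m\,f)e^{1-f/2},$$

which gives (i). Next write $X=X'+X''$, where $X'$ is obtained by truncating the coordinates at $T\ge1$ and centering. Then $\mathbb E|PX''|^2\le m\omega(T)$ and $\operatorname{Var}\langle BPX',PX'\rangle\le CT^4m\|B\|^2$. Taking $T$ large gives (ii) and (iii). $\square$

The next fact takes the place of net arguments.

**Fact 2.3** *Let $B$ be a random matrix with $q$ columns, $\mathcal T\subset\mathbb R^q$ a closed set, and $r>0$. The probability that $|Bv|\le a$ for some $v\in\mathcal T$ and that $\det(\mathrm{Id}+r^2B^*B/(2q))\le K_0$ is at most*

$$2e^{a^2/2}\sqrt{K_0}\,\Big(\frac q{\pi r^2}\Big)^{q/2}\int_{\mathcal T+rB_2^q}\mathbb Ee^{-|Bv|^2/2}\,dv.$$

**Proof:** Averaging over $\pm w$ gives

$$\int_{|w|\le r}e^{-|B(v+w)|^2/2}dw\ge e^{-|Bv|^2/2}\int_{|w|\le r}e^{-|Bw|^2/2-q|w|^2/r^2}dw.$$

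The Gaussian law defined by the last integrand has $\mathbb E|w|^2\le r^2/2$. So the last integral is at least $\frac12(\pi r^2/q)^{q/2}K_0^{-1/2}$ on our event. Apply Markov's inequality. $\square$

When the columns of $B$ are independent, Hadamard's inequality gives

$$\mathbb E\det(\mathrm{Id}+aB^*B)\le\prod_j(1+a\,\mathbb E|B_j|^2),\qquad a>0.\tag{3}$$

For $0<y\le1$, let $\nu_y$ be the Marchenko–Pastur law, that is, the limiting spectral distribution of $G_{m,k}^*G_{m,k}/m$ as $k/m\to y$ (see [BS]). It has a density supported on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt y)^2$. For an $m\times k$ matrix $M$, let $\Delta_y(M)$ be the Kolmogorov distance between $\nu_y$ and the spectral distribution of $M^*M/m$.

**Fact 2.4** *Let $M=PA$, where $P$ is an $m\times N$ frame and $A\in\mathrm M(N,k,\omega)$. If $m\to\infty$ and $k/m\to y\in(0,1]$, then $m^{-1}\ln\mathbb P(\Delta_y(M)>\varepsilon)\to-\infty$ for every $\varepsilon>0$, uniformly in $N,P,A$.*

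**Proof:** Fix $z>0$. Let $R=(MM^*/m+z)^{-1}$, and let $R^{(j)}$ be the same matrix with the $j$-th column of $M$ omitted. Then

$$\operatorname{tr}R^{(j)}-\operatorname{tr}R=\frac{|R^{(j)}M_j|^2}{m+\langle R^{(j)}M_j,M_j\rangle}\in[0,1/z].$$

Given the other columns, Fact 2.2(ii) shows that this is within $o(1)$ in $L_1$ of $\operatorname{tr}[(R^{(j)})^2]/(m+\operatorname{tr}R^{(j)})$. So replacing the columns one at a time by Gaussian ones changes $\mathbb E\operatorname{tr}R$ by $o(m)$.

For the same reason, the martingale differences of $\operatorname{tr}R$ under exposure of the columns are bounded and have conditional $L_1$ norms $o(1)$. Thus $\mathbb E\exp(a(\operatorname{tr}R-\mathbb E\operatorname{tr}R))\le e^{o(m)}$ for each fixed real $a$. Hence the Stieltjes transform at $-z$ deviates from that of $\nu_y$ by a fixed amount only with superexponentially small probability. As $\nu_y$ has no atoms, closeness at finitely many suitable $z$ forces $\Delta_y(M)\le\varepsilon$. $\square$

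Our rate function is

$$I(\tau)=\int_\tau^1\frac{\sqrt{1-r^2}}r\,dr=\ln\frac{1+\sqrt{1-\tau^2}}\tau-\sqrt{1-\tau^2}\qquad(0<\tau\le1),$$

with $I(\tau)=0$ for $\tau>1$. It is nonincreasing and $1$-Lipschitz in $\ln\tau$, and

$$\ln(1/\tau)-1\le I(\tau)\le\ln(1/\tau)\qquad(\tau\le1).\tag{4}$$

Let $y<1$ and $0<\lambda<\lambda_-$. The critical points of $\varphi(\sigma)=\lambda\sigma+y\ln\sigma-\ln(1+\sigma)$ are

$$\sigma_\pm(\lambda)=\frac{1-y-\lambda\pm\sqrt{(\lambda_--\lambda)(\lambda_+-\lambda)}}{2\lambda}.$$

Put $\ell(\lambda)=\int\ln(x-\lambda)\,d\nu_y(x)$ and $I_y(\lambda)=\frac12\int_\lambda^{\lambda_-}(\sigma_+(x)-\sigma_-(x))\,dx$. The latter is the Wishart rate function (cf. [KP]). We use the standard formulas

$$y\int\frac{d\nu_y(x)}{x-\lambda}=\sigma_-,\qquad y\ell(0)=-y-(1-y)\ln(1-y).\tag{5}$$

**Fact 2.5** *For $0<\lambda<\lambda_-$ and $0<\tau<1$,*

$$-2I_y(\lambda)=\varphi(\sigma_+)+y\ell(\lambda)+y-y\ln y,\tag{6}$$

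$$-2I_y(\lambda)=(1-y)\ln\frac{e\lambda}{(1-y)^2}-y\ln y-\lambda+2y(\ell(\lambda)-\ell(0)),\tag{7}$$

$$I(\tau)-\lambda_-\le I_y(\tau^2\lambda_-)/(1-y)\le I(\tau).\tag{8}$$

**Proof:** The derivative of $\varphi(\sigma_\pm)$ in $\lambda$ is $\sigma_\pm$, so $\varphi(\sigma_+)-\varphi(\sigma_-)=-2I_y$. By (5), $\varphi(\sigma_-)+y\ell+y-y\ln y$ has zero derivative and tends to $0$ as $\lambda\to0$. This proves (6). The right sides of (6) and (7) both have derivative $\sigma_+-\sigma_-$, and their difference tends to $0$ as $\lambda\to0$. Finally, (8) follows from

$$I_y(\tau^2\lambda_-)=(1-y)\int_\tau^1\sqrt{(1-r^2)(1-r^2\lambda_-/\lambda_+)}\,\frac{dr}r.\qquad\square$$

We turn to Gaussian matrices. Let $m-k+1=d$ and $a_{m,k}=\mathbb E\chi_k^d/d!$. Integrating the joint Wishart density over all eigenvalues but the smallest gives (see [E], [CD])

$$F_{m,k}'(u)=d\,a_{m,k}u^{d-1}e^{-u^2/2}\,\mathbb E\prod_{i<k}(1-u^2/s_i^2)_+,\tag{9}$$

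where the $s_i$ are the singular values of $G_{m+1,k-1}$. Also $\mathbb E\chi_k^{2d}=k(k+2)\cdots(k+2d-2)\le m^d$. Therefore

$$F_{m,k}(u)/u^d\ \text{ is nonincreasing, and tends to }\ a_{m,k}\le m^{d/2}/d!\ \text{ as }u\to0.\tag{10}$$

For large $d$ we shall fix an integer $L\ge2$ and use the parameters

$$k=L(d-1),\quad m=(L+1)(d-1),\quad y=\frac km,\quad\vartheta=\sqrt{\frac nk}\,\frac{\sqrt N-\sqrt{n-1}}{\sqrt m-\sqrt k}.\tag{11}$$

Note that $\vartheta\to1$ as $L,d,n/d\to\infty$.

**Fact 2.6** *(i) Let $m=N-n+k$ and $0<\varepsilon<1$. If $k/d$ and $n/k$ are large in terms of $\varepsilon$, then $F_{N,n}(t)\ge(1-\varepsilon)^dF_{m,k}(t\sqrt{n/k})$ for all $t$.*

*(ii) For fixed $d$, uniformly in $n\ge2$, $F_{N,n}(s/\sqrt n)$ is at least $c_d\min\{s,1\}^d$ and tends to $1$ as $s\to\infty$.*

*(iii) If $d$ and $n/d$ are large in terms of $\eta>0$, then $F_{N,n}(\tau(\sqrt N-\sqrt{n-1}))\ge e^{-d(I(\tau)+\eta)}$ for all $\tau>0$.*

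**Proof:** Write $G_{N,n}=[G',G'']$, where $G'$ has $k$ columns. Let $P$ be a frame whose rows span the orthogonal complement of the range of $G''$. Then $PG'$ is a copy of $G_{m,k}$, independent of $G''$ and of the projection of $G'$ onto that range.

Take a unit $z$ minimizing $|PG'z|$ and put $v=(G''^*G'')^{-1}G''^*G'z$. Then $|G'z-G''v|=s_k(PG')$. Given $PG'$, the variable $|v|^2$ has the law of $\langle(G''^*G'')^{-1}g,g\rangle$, which is that of $\chi_{n-k}^2/\chi_{m+1}^2$. Thus

$$F_{N,n}(t)\ge\mathbb EF_{m,k}(t\chi_{n-k}/\chi_{m+1}).$$

Together with (10) this gives (i), and the choice $k=1$ gives (ii).

For (iii), use (11) with $L$ fixed, and let $\lambda=\tau_1^2\lambda_-$ with $\tau_1\le1-1/L$. By the Marchenko–Pastur theorem and [Si], the numbers $s_i^2/m$ in (9) have limiting distribution $\nu_y$, and their minimum tends to $\lambda_-$ in probability. So for $u^2\le m\lambda$ the expectation in (9) is at least $\exp(k(\ell(\lambda)-\ell(0))-o(m))$, uniformly in $\tau_1$. Stirling's formula, (7), (8) and (4) give

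$$F_{m,k}\big(\tau_1(\sqrt m-\sqrt k)\big)\ge\sqrt\lambda\,e^{-mI_y(\lambda)-o(m)}\ge e^{-dI(\tau_1)-o(d)}.$$

Take $L$ large and $\tau_1=\min\{\vartheta\tau,1-1/L\}$, and apply (i). $\square$

## 3 Smallest singular values of almost square matrices

**Theorem 3.1** *There is $c=c(\omega)>0$, and for every $\eta>0$ there is $\delta=\delta(\eta,\omega)>0$, with the following property. Let $\Gamma\in\mathrm M(N,n,\omega)$ with $1\le d=N-n+1\le\delta n$. Then for all $t\ge0$,*

$$\mathbb P(s_n(\Gamma)\le t)\le(1+\eta)^dF_{N,n}(t)+e^{-cN}.\tag{12}$$

*If in addition $d\ge1/\delta$, then for all $\tau>0$,*

$$\mathbb P\big(s_n(\Gamma)\le\tau(\sqrt N-\sqrt{n-1})\big)\le e^{-d(I(\tau)-\eta)}+e^{-cN}.\tag{13}$$

**Remark 1.** The theorem applies to every fixed centered law of variance one. It also applies to centered unit variance entries with $\|\xi_{ij}\|_{L_3}\le\mu$, with $\omega(T)=\mu^3/T$. Unlike [LPRT], we do not allow variances larger than one.

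**Remark 2.** By Fact 2.6(iii), the function $I$ cannot be increased. The comparison (12) is one-sided, and we do not make $\delta$ explicit.

**Remark 3.** Uniform integrability cannot be dropped. Add to each entry of $G_{N,n}/2$ an independent symmetric variable of variance $3/4$ which vanishes with probability $1-N^{-3}$. The resulting matrix equals $G_{N,n}/2$ with probability tending to one.

We first prove two lemmas on kernels. They lead to two propositions on compressions of $\Gamma$, one for large $d$ and one for bounded $d$. The projection argument in the first lemma is known for single coordinates (see e.g. [HC, Lemma 2.12]).

**Lemma 3.2** *For every $\varepsilon\in(0,1)$ there is $\kappa=\kappa(\varepsilon)\in(0,1)$ with the following property. Let $A\in\mathrm M(p,q,\omega)$, where $q\ge1/\kappa$ and $|p-q|\le\kappa q$. With probability at least $1-e^{-\kappa q}$, every $x$ with $|Ax|\le\kappa\sqrt q\,|x|$ satisfies $|x_S|\le\varepsilon|x|$ whenever $|S|\le\kappa q$.*

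**Proof:** Fix $S$ of size $s=\lfloor\kappa q\rfloor$. Let $b>0$ be small, and put $r=\lceil bq/4\rceil$ and $A'=A_{S^c}$. Since $\nu_1[0,b^2]\ge b/2$, Fact 2.4 applied to $A'^*$ shows the following for small $\kappa$: with probability at least $1-e^{-q}$, the matrix $A'A'^*$ has $r$ eigenvalues at most $b^2q$. Condition on such an $A'$. The corresponding eigenvectors form an $r\times p$ frame $Q$ with $\|QA'\|\le b\sqrt q$.

Let $B=QA_S$ and $1/2\le|v|\le3/2$. By (2), $\mathbb Ee^{-|Bv|^2/2}\le\mathbb Ee^{-\Phi(g)/2}$, where $\Phi(g)=\sum_{j\in S}f_{A_j}(v_jQ^*g)$. The Gaussian variables $v_j(Q^*g)_i$ have variances at most $9/4$, with sum $|v|^2r$. Hence $\mathbb E\Phi\ge cr$ by Fact 2.1. As $\sqrt\Phi$ is $3/2$-Lipschitz, Gaussian concentration gives $\mathbb Ee^{-\Phi/2}\le e^{-4c_0r}$ for large $r$, where $c_0=c_0(\omega)>0$.

Apply Fact 2.3 to $S^{s-1}$ with radius $1/2$, $a^2=2c_0r$ and $K_0=e^{2c_0r}$. Together with (3) it gives

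$$\mathbb P\big(s_s(B)\le\sqrt{2c_0r}\big)\le(C(1+r/s))^se^{-2c_0r}.$$

Outside this event, and for $\kappa\le b$, every $x$ as in the statement satisfies

$$\sqrt{2c_0r}\,|x_S|\le|QAx|+|QA'x_{S^c}|\le2b\sqrt q\,|x|.$$

So $|x_S|\le C\sqrt b\,|x|$. Choose $b$ with $C\sqrt b\le\varepsilon$, and then $\kappa$ small enough for the union bound over $S$. $\square$

Put $\rho=\kappa(1/2)/2$. For $x\in\mathbb R^q$ let

$$\mathrm{sp}(x)=\{i:\ |x|/(2\sqrt q)\le|x_i|\le|x|/\sqrt{\rho q}\},$$

and call $x$ *spread* if $|\mathrm{sp}(x)|\ge\rho q$. The conclusion of Lemma 3.2 with $\varepsilon=1/2$ implies that $x$ is spread. Indeed, the coordinates above $|x|/\sqrt{2\rho q}$ and those below $|x|/(2\sqrt q)$ each carry at most a quarter of $|x|^2$.

From now on $X_1,\dots,X_n$ are the columns of $\Gamma$, and $f_j=f_{X_j}$. For $J\subset\{1,\dots,n\}$ of size $k\ge1$, put $m=N-n+k$ and $E_J=\{X_j:j\notin J\}^\perp$.

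**Lemma 3.3** *For every $K\ge1$ there is $\alpha=\alpha(K)\in(0,1)$ such that, if $m\le\alpha N$, then with probability at least $1-e^{-cN}$,*

$$f_j(\theta)\ge\alpha\min\{|\theta|^2,N\}\quad\text{for all }j\le n\text{ and all }\theta\in E_J\text{ with }|\theta|\le R,\tag{14}$$

*where $R=\sqrt N\exp(\min\{KN/m,\alpha N\})$. The constant $c$ does not depend on $K$.*

**Proof:** Let $A$ have rows $X_j$, $j\notin J$, so that $E_J=\ker A$. By Lemma 3.2 and (3), with probability at least $1-e^{-cN}$ all vectors of $E_J$ are spread and $\det(\mathrm{Id}+A^*A/(8N))\le e^N$. We work on this event. Put $r_0=\zeta_{1/2}\sqrt\rho$. By Fact 2.1, a spread $\theta$ with $|\theta|\le r_0\sqrt N$ has $f_j(\theta)\ge\rho|\theta|^2/8$.

Let $\gamma<\rho r_0^2/8$ be small, and let $\alpha$ be small in terms of $\gamma$. It suffices to exclude vectors $\theta\in E_J$ with $r_0\sqrt N\le|\theta|\le R$ and $\min_jf_j(\theta)\le\gamma N$. For some $D=2^lr_0\sqrt N\le R$, $l\ge0$, a shortest such vector belongs to the deterministic set $\mathcal T_D$ defined by

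$$D\le|\theta|\le2D,\qquad\min_jf_j(\theta)\le\gamma N,\qquad\min_jf_j(s\theta)\ge\min\{\rho s^2D^2/8,\gamma N\}\ \text{ for }|s|\le1.$$

Put $r=\sqrt{\gamma N}$ and let $v\in\mathcal T_D+rB_2^N$. By (2), with $g$ one-dimensional,

$$\mathbb Ee^{-\langle X_j,v\rangle^2/(8r^2)}\le\mathbb E\,e^{g^2/8}\big(e^{-\rho g^2D^2/(128r^2)}+e^{-\gamma N/4}\big)+\mathbb P(|g|>2r)\le Cr/D.$$

The last step uses $r/D\ge\sqrt\gamma\,e^{-\alpha N}\ge e^{-\gamma N/4}$, valid since $N\ge1/\alpha$.

Such a $v$ also satisfies $|v|\le3D$ and $f_j(v)\le4\gamma N$ for some $j$. Thus at least half of the terms of $f_j(v)$ are at most $8\gamma$. Cover $3DB_2^N$ by $C^N$ cubes of side $D/\sqrt N\ge r_0$. Applying the last part of Fact 2.1 in each cube, and summing over $j$ and the choices of coordinates, we get

$$\mathrm{vol}(\mathcal T_D+rB_2^N)\le(C\gamma^{1/4}D/\sqrt N)^N.$$

Now use Fact 2.3 with $B=A/(2r)$ and $a=0$. Since $m\le N/4$, the probability that our event holds and $E_J$ meets $\mathcal T_D$ is at most

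$$C^N\gamma^{-N/2}\Big(\frac{\gamma^{1/4}D}{\sqrt N}\Big)^N\Big(\frac{\sqrt{\gamma N}}D\Big)^{N-m}=(C\gamma^{1/4})^N\Big(\frac D{\sqrt{\gamma N}}\Big)^m\le(Ce^K\gamma^{1/8})^N.$$

Choose $\gamma$ so that this is at most $e^{-2N}$, and sum over the at most $CN$ values of $D$. $\square$

Using only the columns outside $J$, choose an $m\times N$ frame $P$ with rows in $E_J$. The *compression* of $\Gamma$ to $J$ is the $m\times k$ matrix $M=P\Gamma_J$. Since $Mx_J=P\Gamma x$,

$$|Mx_J|\le|\Gamma x|\qquad(x\in\mathbb R^n).\tag{15}$$

Call $z\in\mathbb R^J$ *$b$-regular* if at least $bk$ of its coordinates satisfy $|z_j|\ge b/\sqrt n$.

**Proposition 3.4** *Fix $L\ge2$ and $b\in(0,1)$, and let $k,m$ be as in (11). If $d$ and $n/d$ are large in terms of $L$ and $b$, then for every $J$ of size $k$ and every $\tau>0$,*

$$\mathbb P\big(\exists\ b\text{-regular }z\in S^{k-1}:\ |Mz|\le\tau(\sqrt m-\sqrt k)\big)\le e^{-d(I(\tau)-2/L)}+e^{-cN}.$$

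We need the following Fourier estimate. In it $K=L+1$ and $d$ is large, so that $R=\sqrt Ne^{KN/m}$.

**Lemma 3.5** *Assume (11) and (14). Let $z$ be $b$-regular with $b\le|z|\le2$, and put $H(\theta)=\sum_{j\in J}f_j(z_j\theta)$. Suppose that for some $a,\kappa\in(0,1]$,*

$$H(\theta)\ge a|\theta|^2\quad\text{for all }\theta\in E_J\text{ with }|\theta|^2\le\kappa N.\tag{16}$$

*If $m$ and $N/m$ are large in terms of $L,b,\kappa$, then for $1\le\sigma\le e^{KN/m}$ and $1/2\le\mu\le1$,*

$$\mathbb E_g\exp\big(-\mu H(\sqrt\sigma P^*g)/2\big)\le2\big(a\mu(1+\sigma)\big)^{-m/2}.$$

*Condition (16) always holds with $a=\alpha b^2$ and $\kappa=1$.*

**Proof:** By (14), for $\theta\in E_J$ with $|\theta|\le R/2$,

$$H(\theta)\ge\alpha\min\{b^2|\theta|^2,N\},\qquad H(\theta)\ge\alpha bk\min\{b^2|\theta|^2/N,N\}.\tag{17}$$

The first inequality gives the last assertion. Let $\theta=\sqrt\sigma P^*g$ and $\Lambda=N/m$. The region $|\theta|^2\le\kappa N$ contributes at most $(1+a\mu\sigma)^{-m/2}$. Bounding the Gaussian density by its maximum gives $\mathbb P(|\theta|^2\le ms)\le(es/\sigma)^{m/2}$. There are three remaining regions.

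- By the first bound in (17), the region $\kappa N<|\theta|^2\le m\Lambda^4$ contributes at most $\sigma^{-m/2}(e\Lambda^4)^{m/2}e^{-\alpha b^2\kappa\Lambda m/4}$.
- By the second bound, the region $m\Lambda^4<|\theta|^2\le R^2/4$ contributes at most $\sigma^{-m/2}\exp\big((K+1)N-\alpha bN\min\{b^2\Lambda^2,m\}/8\big)$.
- The region $|\theta|>R/2$ has probability at most $2^{m/2}\exp(-Ne^{K\Lambda}/16)$, whereas $\sigma^{-m/2}\ge e^{-KN/2}$.

For large $m$ and $\Lambda$, these three terms sum to at most $(2\sigma)^{-m/2}\le(1+\sigma)^{-m/2}$. $\square$

**Proof of Proposition 3.4:** By (4) we may assume $\tau\le1-1/L$. Put $\lambda=\tau^2\lambda_-$ and $W=M^*M/m$. The event $\mathcal E$ in question says that $\langle Wz_*,z_*\rangle\le\lambda$ for some $b$-regular unit $z_*$.

By monotonicity we may also assume $\lambda\ge e^{-N/(d-1)}=e^{-KN/m}$. Indeed, at this value the first term of the asserted bound is at most $C_L^de^{-N/2}\le e^{-N/4}$.

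Let $\sigma=\sigma_+(\lambda)$. The formula for $\sigma_\pm$ shows that, for some $\beta=\beta(L)\in(0,1/2)$,

$$\max\{2,c_L/\lambda\}\le\sigma\le1/\lambda,\qquad\sigma_-\le(1-2\beta)\sigma.$$

Let $b'=b\sqrt\beta/2$, and let $Z$ be the set of $b'$-regular $z$ with $1\le|z|^2\le1+1/m$. Put $\Theta(z)=e^{-\sigma|Mz|^2/2}$. All terms $o(m)$ below are uniform in $\lambda$.

*Step 1: a deterministic lower bound.* Let $\psi(x)=\max\{x-\lambda,\gamma\}$, where $\gamma$ is either $\lambda_-/L$ or $1$, and let $V=\psi(W)$. We claim that if $\mathcal E$ holds and $\operatorname{tr}V^{-1}\le(1-\beta)\sigma m$, then

$$\int_Z\Theta(z)\,dz\ge e^{-\sigma\lambda m/2-o(m)}\Big(\frac{2\pi}{\sigma m}\Big)^{(k-1)/2}(\det V)^{-1/2}.\tag{18}$$

Let $w$ be the Gaussian vector in $z_*^\perp$ with density proportional to $e^{-\sigma m\langle Vw,w\rangle/2}$. Its covariance is dominated by $(\sigma mV)^{-1}$, so $\mathbb E|w|^2\le1-\beta$. Since $(x-\lambda)^2/\psi(x)\le x+\lambda^2/\gamma$ for $x\ge0$, the variable $\Xi=\sigma m\langle(W-\lambda)z_*,w\rangle$ has variance at most $\sigma m(\lambda+\lambda^2/\gamma)\le C_Lm$. Hence the symmetric set

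$$\mathcal W=\{w:\ |w|^2\le1-\beta/2,\ |\Xi|\le m^{2/3}\}$$

has probability at least $\beta/4$.

For $w\in\mathcal W$, the numbers $a>0$ with $1\le a^2+|w|^2\le1+1/m$ fill an interval of length at least $1/(3m)$, and they satisfy $a^2\ge\beta/2$. In each coordinate, one of the vectors $az_*\pm w$ is at least as large in modulus as $az_*$. So at least one of these two vectors lies in $Z$. Both satisfy

$$\sigma|Mz|^2=\sigma\lambda m|z|^2+\sigma m\langle(W-\lambda)z,z\rangle\le\sigma\lambda m+\sigma m\langle Vw,w\rangle+4m^{2/3}.$$

Integrate over $a$ and $w$. The restriction of the form $V$ to $z_*^\perp$ has determinant at most $\gamma^{-1}\det V$, and (18) follows.

*Step 2: the determinant.* Put $\varepsilon=1/(40L^2)$ and

$$\Omega=\prod_{j\in J}(1+\varepsilon|M_j|^2/m)\ge\det(\mathrm{Id}+\varepsilon W).$$

Let $\mathcal B=\{\Delta_y(M)\le\varepsilon'\}$, where $\varepsilon'\le b'$ is small in terms of $L$.

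On $\mathcal B$ take $\gamma=\lambda_-/L$, so that $\psi(x)=x-\lambda$ on the support of $\nu_y$. The functions $1/\psi(x)$ and $\ln(\psi(x)/(1+\varepsilon x))$ have total variation at most $C_L$ on $[0,\infty)$. Therefore, by (5),

$$\operatorname{tr}V^{-1}\le m(\sigma_-+C_L\varepsilon')\le(1-\beta)\sigma m,\qquad\det V\le e^{k(\ell(\lambda)+\varepsilon)}\Omega.$$

Outside $\mathcal B$ take $\gamma=1$. Then $\operatorname{tr}V^{-1}\le k\le\sigma m/2$ and $\det V\le\varepsilon^{-k}\Omega$.

Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation given the columns outside $J$. We take expectations in (18), using $\mathrm{vol}(Z)\le2(2\pi e/k)^{k/2}$, $|\ell(\lambda)|\le C_L$ and (6). This gives

$$\mathbb P'(\mathcal E)\le\sigma^{-1/2}e^{-mI_y(\lambda)+o(m)}(1+\sigma)^{m/2}\sup_{z\in Z}\Big\{e^{\varepsilon m}\mathbb E'\Omega\Theta(z)+C_L^m\,\mathbb E'\mathbf 1_{\mathcal B^c}\sqrt\Omega\,\Theta(z)\Big\}.\tag{19}$$

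Since $m(1-y)=d-1$ and $\sigma^{-1/2}\le C_L\tau$, (4) and (8) yield

$$\sigma^{-1/2}e^{-mI_y(\lambda)}\le C_Le^{-dI(\tau)+d\lambda_-}.\tag{20}$$

*Step 3: the expectations.* Assume (14) and fix $z\in Z$. In this step $C_*$ denotes constants depending on $L$ and $b$. By Fact 2.2(i),

$$\mathbb E'\Omega\Theta(z)\le e^{3\varepsilon k}\,\mathbb E_g\exp\big(-(1-6\varepsilon)H(\sqrt\sigma P^*g)/2\big).$$

By Lemma 3.5, this is at most $C_*^m(1+\sigma)^{-m/2}$.

Let $\mathcal D$ be the event that $|\theta_S|\le\varepsilon|\theta|$ for all $\theta\in E_J$ and $|S|\le\kappa(\varepsilon)N$. If $|\theta|^2\le\kappa(\varepsilon)\zeta_\varepsilon^2N/4$, then at most $\kappa(\varepsilon)N$ coordinates of $z_j\theta$ exceed $\zeta_\varepsilon$ in modulus. So on $\mathcal D$, Fact 2.1 gives (16) with $a=(1-\varepsilon)^2$, and Lemma 3.5 gives the better bound

$$\mathbb E'\Omega\Theta(z)\le2e^{10\varepsilon m}(1+\sigma)^{-m/2}.$$

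For the other term, let $J'$ index the $\lceil\varepsilon'k/3\rceil$ largest coordinates of $z$ in modulus. Obtain $\widetilde M$ from $M$ by resampling the columns in $J'$. By interlacing, $\mathcal B^c$ implies $\Delta_y(\widetilde M)>\varepsilon'/2$, and this event is independent of $M_{J'}$.

Integrate first over $M_{J'}$. The other columns contribute only a phase to the Fourier integral. So (2) and Lemma 3.5, applied to the $(\varepsilon'/3)$-regular vector $z\mathbf 1_{J'}$, give

$$\mathbb E'\mathbf 1_{\mathcal B^c}\Theta(z)\le\mathbb P'(\Delta_y(M)>\varepsilon'/2)\,C_*^m(1+\sigma)^{-m/2}.$$

By the Cauchy–Schwarz inequality and Fact 2.4, the second term in braces in (19) is thus at most $(1+\sigma)^{-m/2}$ for large $m$.

We have $d\lambda_-+11\varepsilon m\le d/L$. Hence, under (14), the bounds (19) and (20) give

$$\mathbb P'(\mathcal E)\le e^{-dI(\tau)}\big(e^{d/L+o(m)}+C_*^m\mathbf 1_{\mathcal D^c}\big).$$

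By Lemma 3.2, $\mathbb P(\mathcal D^c)\le e^{-\kappa(\varepsilon)N}\le C_*^{-m}$ when $n/d$ is large. Averaging and using Lemma 3.3 completes the proof. $\square$

The second proposition treats fixed dimensions.

**Proposition 3.6** *Fix $d\ge1$, $k\ge2$ and $\varepsilon>0$. For $n$ large in terms of these, every $J$ of size $k$ and every $u\ge0$,*

$$\mathbb P(s_k(M)\le u)\le(1+\varepsilon)F_{m,k}(u)+e^{-cN}.$$

It rests on a local limit theorem. From now on $\alpha=\alpha(1)$, and $\mathcal A_J$ denotes the event (14) with $K=1$. In this case $R\ge\sqrt Ne^{\alpha N/m}$.

**Lemma 3.7** *Fix $p,q\ge1$ and let $N\to\infty$. Let $X\in\mathbb R^N$ be admissible, let $U$ be a $p\times N$ frame, and let $u>0$ satisfy $u^p\ge e^{-\alpha N/8}$. Suppose that $f_X(U^*\theta)\ge\alpha\min\{|\theta|^2,N\}$ for $|\theta|\le R_0=\sqrt Ne^{\alpha N/p}$.*

*(i) For large $N$, $\mathbb P(|UX|\le u)\le C_pu^p$.*

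*(ii) Suppose also that $u\to0$, that $U'$ is a $q\times N$ frame with $U'U^*=0$, and that $\max_i(|U_i|+|U'_i|)\to0$. Then the law of $(w,v)=(UX/u,U'X)$, multiplied by $u^{-p}e^{-|w|^2/2}$, converges weakly to the standard Gaussian measure on $\mathbb R^{p+q}$.*

**Proof:** The Fourier transform of this measure at $(a,a')$ equals

$$(2\pi)^{-p/2}\int_{\mathbb R^p}e^{-|u\theta-a|^2/2}\;\mathbb Ee^{i\langle U^*\theta+U'^*a',X\rangle}\,d\theta.$$

By (2), the expectation has modulus at most $\exp(|a'|^2/2-f_X(U^*\theta)/4)$. On $|\theta|^2\le N$ the integrand is therefore dominated by a multiple of $e^{-\alpha|\theta|^2/4}$. The rest of the integral is at most

$$u^{-p}\big(e^{|a'|^2/2-\alpha N/4}+\mathbb P(|g+a|>uR_0)\big),$$

which tends to $0$. Taking $a=a'=0$ gives (i). In (ii), Lindeberg's theorem shows that the integrand tends pointwise to $e^{-(|a|^2+|\theta|^2+|a'|^2)/2}$. Dominated convergence and Lévy's continuity theorem finish the proof. $\square$

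**Proof of Proposition 3.6:** By monotonicity and (10), we may assume $u^d\ge e^{-\alpha N/8}$. Arguing by contradiction, we consider a sequence with $n\to\infty$ along which $u$ converges in $[0,\infty]$. By Lemma 3.2, $\max_i|P_i|\to0$ in probability. So $M\to G_{m,k}$ in distribution, by Lindeberg's theorem. This settles the case $\lim u>0$.

Let $u\to0$. For $l\in J$, let $M'$ be $M$ without its $l$-th column. Let $\mathcal E_l$ be the event that

$$|M_l-M'a|\le u\sqrt{1+|a|^2}\quad\text{for some }a\in[-1,1]^{k-1}.$$

Dividing a minimizing vector by its largest coordinate shows that $\{s_k(M)\le u\}\subset\bigcup_l\mathcal E_l$. By (10) and Lemma 3.3, it suffices to prove

$$\limsup u^{-d}\,\mathbb P(\mathcal E_l\cap\mathcal A_{\{l\}})\le a_{m,k}/k.\tag{21}$$

Condition on all columns of $\Gamma$ but $X_l$, and assume $\mathcal A_{\{l\}}$. Choose a $d\times m$ frame $O$ with $OM'=0$, and complete it by a frame $O'$ to an orthogonal matrix. Put $U=OP$ and $U'=O'P$. The rows of $U$ lie in $E_{\{l\}}$. In the notation of Lemma 3.7, $\mathcal E_l$ implies

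$$|w|\le\sqrt{1+|a|^2}\quad\text{and}\quad|v-O'M'a|\le u\sqrt k\qquad\text{for some }a\in[-1,1]^{k-1}.$$

By part (i) of that lemma, $u^{-d}$ times the conditional probability of $\mathcal E_l$ is bounded.

Consider realizations along which $\max_i|P_i|\to0$ and $M'$ tends to a matrix $M_\infty$ of full rank. Passing to a subsequence, we may assume that $O'$ converges. By part (ii), the upper limit of the same quantity is at most

$$\frac{\mathrm{vol}(B_2^d)}{(2\pi)^{d/2}}\;\mathbb E(1+|\hat a|^2)^{d/2}\mathbf 1_{\|\hat a\|_\infty\le1},\qquad\hat a=(M_\infty^*M_\infty)^{-1/2}g.\tag{22}$$

Skorokhod's representation and Fatou's lemma now bound the left side of (21) by the average of (22) over $M_\infty=G_{m,k-1}$. Then $\hat a$ has the law of $g/\chi_{d+1}$, with $g\in\mathbb R^{k-1}$ independent of $\chi_{d+1}$.

The law of $\chi_{d+1}$ is that of $\chi_1$ reweighted by $\chi_1^d$. So the expectation in (22) becomes

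$$\frac{\mathbb E(\chi_1^2+|g|^2)^{d/2}\mathbf 1_{\|g\|_\infty\le\chi_1}}{\mathbb E\chi_1^d}=\frac{\mathbb E\chi_k^d}{k\,\mathbb E\chi_1^d}.$$

The prefactor in (22) is $\lim_{u\to0}u^{-d}F_{d,1}(u)=\mathbb E\chi_1^d/d!$. This proves (21). $\square$

**Proof of Theorem 3.1:** Let $x$ be a unit vector with $|\Gamma x|=s_n(\Gamma)$, and let

$$\mathcal E=\{s_n(\Gamma)\le t,\ x\text{ is spread}\}.$$

In both cases below we reduce to $t\le2\rho\sqrt n$. Lemma 3.2 then gives $\mathbb P(s_n(\Gamma)\le t)\le\mathbb P(\mathcal E)+e^{-cN}$. Since $N\ge1/\delta$, factors in front of $e^{-cN}$ that depend on $\eta$ or are polynomial in $N$ can be absorbed by halving $c$.

For a uniformly random set $J$ of size $k$, independent of $\Gamma$, put $Y=(n/k)|x_J|^2$. Thus $\mathbb E_JY=1$.

*Case I: large $d$.* We prove (13) when $d$ and $n/d$ are large in terms of $\eta$. After decreasing $\eta$, Fact 2.6(iii) then gives (12) in this range. We may assume $t=\tau(\sqrt N-\sqrt{n-1})$ with $\tau<1$. Fix a large $L$ and use (11).

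Let $\mathcal R$ be the event $|J\cap\mathrm{sp}(x)|\ge\rho k/2$. For spread $x$, Chebyshev's inequality gives

$$\mathbb E_JY\mathbf 1_{\mathcal R^c}=\sum_jx_j^2\,\mathbb P_J(\mathcal R^c\mid j\in J)\le C/k.$$

Hence $\mathbb E_JY\mathbf 1_{\mathcal R}\mathbf 1_{Y\ge1-1/L}\ge1/(2L)$ for large $d$.

On $\mathcal E\cap\mathcal R$ the vector $z=x_J/|x_J|$ is $(\rho/2)$-regular. By (15), it satisfies $|Mz|\le\vartheta\tau Y^{-1/2}(\sqrt m-\sqrt k)$. Put $\tau'=\vartheta\tau(1-1/L)^{-1/2}$. Splitting the range $1-1/L\le Y\le n$ dyadically and applying Proposition 3.4, we obtain

$$\mathbb P(\mathcal E)\le2L\sum_{1\le2^l\le2n}2^{l+1}\Big(e^{-d(I(2^{-l/2}\tau')-2/L)}+e^{-cN}\Big).$$

By (4) and the other properties of $I$,

$$I(2^{-l/2}\tau')\ge I(\tau)+\big(\tfrac l2\ln2-1\big)_+-|\ln(\tau'/\tau)|.$$

For $d\ge4$ it follows that

$$\mathbb P(\mathcal E)\le CL\exp\big(-d(I(\tau)-2/L-|\ln(\tau'/\tau)|)\big)+CLne^{-cN}.$$

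Choosing first $L$, and then $d$ and $n/d$, large proves (13).

*Case II: bounded $d$.* It remains to prove (12) for each fixed $d$ and all large $n$. Write $t=s/\sqrt n$. By Fact 2.6(ii), (12) is trivial for $s>s_0$, where $s_0=s_0(d,\eta)\ge1$. By monotonicity and (10), we may also assume $s^d\ge e^{-\alpha N/8}$.

We first show that the large coordinates of $x$ are negligible:

$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_jx_j^2\mathbf 1_{nx_j^2>T}\le\gamma(T)s^d+e^{-cN},\tag{23}$$

where $\gamma(T)\to0$ as $T\to\infty$, uniformly in $s$ and in large $n$.

On $\mathcal E$, for each $j$, a proportion at least $\rho^2/2$ of the pairs of other indices lies in $\mathrm{sp}(x)$. So it suffices to fix distinct $j,l,l'$ and bound the expectation of $nx_j^2\mathbf 1_{nx_j^2>T}$ on the event $\mathcal E\cap\{l,l'\in\mathrm{sp}(x)\}$. Let $M$ be the compression to $\{j,l,l'\}$. At the cost of a factor $2$, assume $|M_l|\le|M_{l'}|$. Then (15) gives

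$$nx_j^2\le V:=\big(s_0+2\rho^{-1/2}|M_{l'}|\big)^2\min\{n,|M_j|^{-2}\},$$

and $V$ does not depend on $X_l$.

If $U$ is a $d\times N$ frame with rows in $E_{\{l\}}$, then on our event $|UX_l|\le t/|x_l|\le2s$. On $\mathcal A_{\{l\}}$, Lemma 3.7(i) bounds the probability of this, given the other columns, by $C_ds^d$.

Now condition on the columns outside $\{j,l,l'\}$ and assume $\mathcal A_{\{j,l,l'\}}$. The two factors of $V$ are independent. The first is uniformly integrable by Fact 2.2(iii). So is the second, because $M_j\in\mathbb R^{d+2}$ and Lemma 3.7(i) gives $\mathbb P(|M_j|\le u)\le C_du^3$ for $u\ge n^{-1/2}$. Hence $V$ is uniformly integrable. The failure of the two events $\mathcal A$ contributes at most $2ne^{-cN}$. This proves (23).

Fix a small $\varepsilon>0$. By Fact 2.6(ii), we can choose $T$ so that $\gamma(T)s^d\le\varepsilon^2F_{N,n}(t)$ for all $s\le s_0$. Let $\mathcal E'$ be the part of $\mathcal E$ on which the sum in (23) is at most $\varepsilon$. Then

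$$\mathbb P(\mathcal E\setminus\mathcal E')\le\varepsilon F_{N,n}(t)+\varepsilon^{-1}e^{-cN}.$$

On $\mathcal E'$, the numbers $nx_j^2\mathbf 1_{nx_j^2\le T}$ lie in $[0,T]$ and their average is in $[1-\varepsilon,1]$. Chebyshev's inequality for sampling without replacement gives $\mathbb P_J(Y<1-2\varepsilon)\le T/(k\varepsilon^2)$. Fix $k$ so large that this is at most $\varepsilon$ and Fact 2.6(i) applies. By (15), Proposition 3.6, (10) and Fact 2.6(i),

$$(1-\varepsilon)\mathbb P(\mathcal E')\le\max_J\mathbb P\Big(s_k(M)\le\frac{t\sqrt{n/k}}{\sqrt{1-2\varepsilon}}\Big)\le\frac{(1+\varepsilon)F_{N,n}(t)}{(1-2\varepsilon)^{d/2}(1-\varepsilon)^d}+e^{-cN}.$$

Taking $\varepsilon$ small proves (12). Only finitely many $d$ are not covered by Case I, so one $\delta$ serves in both cases. $\square$

## 4 The constant in the Rudelson–Vershynin inequality

**Corollary 4.1** *There is $c=c(\omega)>0$, and for every $\eta>0$ there is $\delta=\delta(\eta,\omega)>0$, such that for $\Gamma\in\mathrm M(N,n,\omega)$ with $1\le d\le\delta n$ and all $\tau\ge0$,*

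$$\mathbb P\big(s_n(\Gamma)\le\tau/\sqrt N\big)\le\frac{((1+\eta)\tau)^d}{d!}+e^{-cN},$$

$$\mathbb P\big(s_n(\Gamma)\le\tau(\sqrt N-\sqrt{n-1})\big)\le\Big(\big(\tfrac e2+\eta\big)\tau\Big)^d+e^{-cN}.$$

*The number $e/2$ cannot be decreased, even for Gaussian matrices.*

**Proof:** The first bound follows from (12) and (10). For the second, note that $\sqrt N(\sqrt N-\sqrt{n-1})=(1/2+O(\delta))d$ and $d!\ge(d/e)^d$.

For optimality, fix $\tau$ and let $d\to\infty$ and $d/n\to0$. By Fact 2.6(iii), the Gaussian probability is at least $e^{-d(I(\tau)+o(1))}$, and $e^{-cN}$ is negligible in comparison. So any valid constant is at least $e^{-I(\tau)}/\tau$, which tends to $e/2$ as $\tau\to0$. $\square$
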